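\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\BF}{$\binom{n}{\tau}$}

\title{Tight Search Space Separations between\\ Lower Bounds for Hitting Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound solvers for hitting set prune with lower bounds on the optimum $\tau$. Bl\"asius, Friedrich, Stangl, and Weyand determined which of five such bounds dominate each other. We add the LP bound and determine how much search is needed to replace any of the six by any combination of the others. There are three outcomes. If a remaining bound dominates the missing one, no search is needed. The max-degree bound replaces the sum-degree bound with $2^{\tau}$ nodes. Every other replacement requires brute force, that is, $\binom{n}{\tau}$ nodes on $n$ vertices. Both exponents are tight up to a factor $1-\varepsilon$. This holds for bounded degrees and edge sizes, for every branching strategy, and in the presence of the standard reduction rules, component splitting, and caching.
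\end{abstract}

\section{Introduction}

Problems such as covering trains by stations~\cite{Weihe} or diagnosing faulty systems~\cite{Reiter} lead to hitting set. As the problem is NP-hard~\cite{Karp}, exact solvers rely on search, and their success depends on the lower bounds that cut the search short. Such solvers were recently the subject of the PACE challenge~\cite{PACE}.

Bl\"asius, Friedrich, Stangl, and Weyand~\cite{BFSW} designed a fast branch-and-bound solver and compared five combinatorial lower bounds. For each pair, their Lemmas~2.1 and~2.2 either prove that one bound is always at least the other or give instances in both directions where this fails. This compares the bounds at a single node of the search. It leaves open whether the differences matter to a solver, which might close the gap with a few branches or reductions.

Exponential lower bounds on the search space are known in other settings. Chv\'atal proved them for independent set on sparse random graphs~\cite{Chv77} and for knapsack~\cite{Chv80}. Later results cover resolution proofs for vertex cover~\cite{BIS} and LP-based branch-and-bound~\cite{DDM,CB}, including set cover instances~\cite{DDM}. To our knowledge, the bounds of~\cite{BFSW} have not been separated in terms of search space. Such a separation needs an instance on which one bound is exact, while the others fail throughout the search.

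In this paper, we extend the characterization of~\cite{BFSW} from single nodes to entire searches, and from pairs of bounds to arbitrary combinations. Suppose that a bound $b$ matches the greedy solution, so that a solver using $b$ stops at the root. Theorem~\ref{thm:main} gives the worst-case search space of a solver that uses any other set of bounds. With a single exception, bounds that do not dominate $b$ can be almost as bad as no bound at all. In particular, the solver of~\cite{BFSW} needs $\binom n\tau^{1-\varepsilon}$ nodes on some instances whose LP relaxation is exact.

Section~\ref{sec:blocks} defines the bounds and the search model, states the theorem, and proves its upper bounds. Section~\ref{sec:instances} constructs the hard instances, and Section~\ref{sec:space} analyzes their search space. The use of sparse random instances follows~\cite{Chv77}. The walk in Section~\ref{sec:space} is a version of the prover--delayer argument~\cite{PI}, with unequal weights on the two branches as in~\cite{BGL}.

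\section{Basic Building Blocks}\label{sec:blocks}

\subsection{Problem Definition.}

A hypergraph $\F$ is a family of edges, which are subsets of a set $V(\F)$ of $n$ vertices. Its size is $\lVert\F\rVert=\sum_{F\in\F}|F|$, and $\deg(v)$ counts the edges containing $v$. We write $\tau=\tau(\F)$ for the least number of vertices that meet all edges, with $\tau=\infty$ if an edge is empty. Input instances have at least one edge and no empty edge.

To \emph{discard} a vertex $v$ is to remove it from the vertex set and from all edges, which yields $\F-v$. Edges that become equal are kept as parallel edges. To \emph{pick} $v$ is to remove it along with all edges containing it, which yields $\F/v$. The \emph{greedy} algorithm picks vertices of highest degree until no edge is left.

\subsection{Lower Bounds.}

The first five of the following bounds are those of~\cite{BFSW}.
\begin{description}
\item[max-degree bound] The value $\lceil|\F|/\max_v\deg(v)\rceil$.
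\item[sum-degree bound] The least $\kappa$ such that the $\kappa$ highest degrees sum to at least $|\F|$.
\item[efficiency bound] The value $\lceil\sum_{F\in\F}1/\max_{v\in F}\deg(v)\rceil$.
\item[packing bound] The size of a \emph{packing}, i.e., a set $P$ of pairwise disjoint edges.
\item[sum-over-packing bound] Given a packing $P$, let $d(v)$ be the degree of $v$ in $\F\setminus P$. Let $C$ contain one vertex of highest degree from each edge of $P$, and let $d_1\ge d_2\ge\cdots$ be the values $d(v)$ for $v\notin C$. The bound is $|P|+\kappa$ for the least $\kappa\ge0$ with $\sum_{v\in C}d(v)+\sum_{i\le\kappa}d_i\ge|\F\setminus P|$.
\item[LP bound] A \emph{fractional packing} $y$ gives the edges non-negative weights that sum to at most $1$ at each vertex. The bound is $\lceil|y|\rceil$, where $|y|$ is the total weight.
\end{description}
We always take the best choice of $P$ or $y$. A bound \emph{dominates} another if it is at least as large on every instance. By~\cite[Lemma~2.1]{BFSW}, whose proof is unaffected by parallel edges,
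\[
\text{max-degree}\le\text{sum-degree}\le\text{efficiency},\qquad
\text{sum-degree},\ \text{packing}\le\text{sum-over-packing}.
\]
The summands of the efficiency bound form a fractional packing. Together with the next lemma, this shows that the LP bound dominates all five.

\begin{lemma}\label{lem:frac}
Let the sum-over-packing bound of $P$ be $|P|+\kappa$ with $\kappa\ge1$. There is a fractional packing $y$ with $|y|>|P|+\kappa-1$ and $y_F\le1/d_\kappa$ for all $F\notin P$.
\end{lemma}
\begin{proof}
Let $t=d_\kappa$, which is positive by minimality of $\kappa$. Write $\mu(F)=\max_{v\in F}d(v)$ and $x^+=\max(x,0)$. Set $y_F=1/\max(t,\mu(F))$ for $F\notin P$ and $y_F=(1-\mu(F)/t)^+$ for $F\in P$. A vertex $v$ receives at most $\min(1,d(v)/t)$ from $\F\setminus P$ and at most $(1-d(v)/t)^+$ from $P$. So $y$ is a fractional packing.

If $F\notin P$ and $v\in F$ attains $\mu(F)$, then $ty_F=1-(d(v)-t)^+/d(v)$. Each $v$ plays this role for at most $d(v)$ edges. Hence
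\begin{align*}
t|y|&\ge|\F\setminus P|-\sum_v(d(v)-t)^++\sum_{v\in C}(t-d(v))^+\\
&=\Bigl(|\F\setminus P|-\sum_{v\in C}d(v)-\sum_{i<\kappa}d_i\Bigr)+t(|P|+\kappa-1).
\end{align*}
The term in large parentheses is positive by minimality of $\kappa$.
\end{proof}

\subsection{Reduction Rules and Searches.}

Let $\A$ be a set of bounds. A \emph{claim} $(\G,\ell)$ asserts that $\tau(\G)\ge\ell$. It is \emph{prunable} if $\ell\le0$, if $\G$ has an empty edge, or if some bound in $\A$ is at least $\ell$ on $\G$. An \emph{$\A$-search} for $\F$ is a finite directed acyclic graph of claims with root $(\F,\tau(\F))$. Each node $(\G,\ell)$ is a prunable leaf or has children according to one of the following rules.
\begin{description}
\item[Branching.] For any vertex $v$, the children are $(\G/v,\ell-1)$ and $(\G-v,\ell)$.
\item[Unit Edge Rule.] If $\{v\}$ is an edge, the child is $(\G/v,\ell-1)$.
\item[Edge Domination Rule.] An edge that contains another edge is deleted, and $\ell$ is unchanged.
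\item[Vertex Domination Rule.] A vertex is discarded if some other vertex lies in all of its edges, and $\ell$ is unchanged.
\item[Costly Discard Rule.] If $(\G-v,\ell)$ is prunable for every $v$ in a set $C$, then all of $C$ is picked and $\ell$ drops by $|C|$.
\item[Splitting.] If $\G$ is the vertex-disjoint union of $\G_1$ and $\G_2$, the children are $(\G_1,\ell_1)$ and $(\G_2,\ell_2)$ with $\ell_1+\ell_2=\ell$.
\end{description}
A child may carry a larger threshold than required and may have several parents. This models caching. By induction from the leaves, all claims in a search are true. Let $\size_\A(\F)$ be the least number of nodes in an $\A$-search for $\F$.

The four reduction rules are those used in~\cite{BFSW}; for the domination rules see also~\cite{Weihe}. A run of their solver yields a search if we let $\ell$ be $\tau(\F)$ minus the number of picked vertices, because its upper bound is never below $\tau(\F)$. Counting only its branching nodes changes the size by a polynomial factor, which does not affect our lower bounds.

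\subsection{The Characterization.}

Call $\F$ \emph{$b$-tight} if the bound $b$ equals the size of the greedy solution, however ties are broken. Both are then equal to $\tau$.

\begin{theorem}\label{thm:main}
Let $b$ be one of the six bounds, let $\A$ be any set of them, and let $0<\varepsilon<1$.
\begin{enumerate}
\item If a bound in $\A$ dominates $b$, then $\size_\A(\F)=1$ for all $b$-tight $\F$.
\item Otherwise, if $b$ is the sum-degree bound and $\A$ contains the max-degree bound, then $\size_\A(\F)<2^\tau$ for all $b$-tight $\F$, and infinitely many of them have $\size_\A(\F)\ge2^{(1-\varepsilon)\tau}$.
\item In all remaining cases, infinitely many $b$-tight $\F$ have $\size_\A(\F)\ge\binom n\tau^{1-\varepsilon}$. Conversely, every $\F$ has $\size_\emptyset(\F)<2\binom{n+1}\tau$.
\end{enumerate}
The hard instances have degrees and edge sizes bounded in terms of $\varepsilon$, and $\tau=\Omega_\varepsilon(n)$. In particular, their search space is $2^{\Omega_\varepsilon(\lVert\F\rVert)}$.
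\end{theorem}

Table~\ref{tab:pairs} shows the case of a single bound in $\A$. The characterization in~\cite{BFSW} corresponds to knowing, for the first five bounds, where domination holds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccccc}
\toprule
used $\backslash$ tight&max-degree&sum-degree&efficiency&packing&sum-over-p.&LP\\
\midrule
max-degree&1&$2^\tau$&\BF&\BF&\BF&\BF\\
sum-degree&1&1&\BF&\BF&\BF&\BF\\
efficiency&1&1&1&\BF&\BF&\BF\\
packing&\BF&\BF&\BF&1&\BF&\BF\\
sum-over-packing&1&1&\BF&1&1&\BF\\
LP&1&1&1&1&1&1\\
\bottomrule
\end{tabular}
\caption{Worst-case search space with the bound of the row, on instances where the bound of the column is tight.}\label{tab:pairs}
\end{table}

\begin{proof}[Proof of the upper bounds]
In Part~1 the root is prunable.

For Part~2, let $T$ consist of $\tau-1$ vertices of highest degree, so $\sum_{v\in T}\deg(v)<|\F|$. Branch on all of $T$, which creates $2^\tau-1$ nodes. Consider a resulting instance without empty edges. Let $I\subseteq T$ be the picked vertices and $\Delta$ its maximum degree. It has more than $\sum_{v\in T\setminus I}\deg(v)\ge(\tau-1-|I|)\Delta$ edges. So its max-degree bound is at least $\tau-|I|$.

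For Part~3, branch on arbitrary vertices. A true claim on $n'$ vertices that is not prunable has $1\le\ell\le n'$. By induction, it leads to at most $\binom{n'}{\ell-1}+\binom{n'}{\ell}=\binom{n'+1}{\ell}$ leaves.
\end{proof}

\section{The Hard Instances}\label{sec:instances}

Each instance has a planted solution, whose vertices we call \emph{anchors}, and every edge contains exactly one of them. The degrees of the anchors, or a planted packing, make the desired bound tight. Random vertices in the edges obstruct the reductions and the other bounds.

\subsection{Construction.}

Fix $\alpha\le\varepsilon/100$ with $1/\alpha$ an integer, and let $\beta=\alpha^3$ and $\gamma=\beta^3$. Choose $s$ sufficiently large in terms of $\alpha$, and then $k$ sufficiently large in terms of $s$, both such that all sizes below are integers. Let
\[
\delta=1/\ln s,\qquad D=s^6,\qquad D'=s^{14}.
\]
Let $W$ be the union of $k$ disjoint \emph{blocks} $B_1,\dots,B_k$ of $s$ vertices each. The first $k/2$ blocks form $W_1$ and the others form $W_2$. The possible anchors lie outside $W$. They are $H_1=\{h_1,\dots,h_k\}$ and a disjoint set $H_2$ of size $\beta k$. We also write $H_0=\{h_1,\dots,h_{\beta k}\}$.

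The \emph{block edges} are the sets $B_i\cup\{h_i\}$. All other edges come in \emph{layers}. A layer with parameters $(U,R,d)$ has $dk$ edges, distributed evenly over a given set of anchors. Each edge consists of its anchor and $R$ \emph{entries}, drawn independently and uniformly from $U$. We use three layers:
\[
\text{base }(W,\gamma s,D),\qquad\text{side }(W_1,\gamma s,D),\qquad\text{heavy }\bigl(W_2,s/(8\beta),D'\bigr).
\]
Table~\ref{tab:inst} combines them into six instances. In each, $H$ denotes the set of anchors that are used, so $k\le|H|\le(1+\beta)k$.

\begin{table}[ht]
\centering\small
\begin{tabular}{cllcccc}
\toprule
&tight bound&defeated bounds&base&side&heavy&block edges\\
\midrule
$\F_1$&max-degree&packing&$H_1$&--&--&no\\
$\F_2$&packing&efficiency&$H_1$&--&$H_0$&yes\\
$\F_3$&efficiency&sum-over-packing&$H_2$&$H_1$&$H_2$&no\\
$\F_4$&LP&efficiency, sum-over-packing&$H_1$&--&$H_0$&no\\
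$\F_5$&sum-degree&max-degree, packing&$H_1\cup H_2$&$H_1$&--&no\\
$\F_6$&sum-over-packing&efficiency, packing&$H_1\cup H_2$&--&--&yes\\
\bottomrule
\end{tabular}
\caption{The six instances, with the anchor set of each layer.}\label{tab:inst}
\end{table}

In $\F_6$ we modify the base layer in two ways. First, $h_i$ gets $c_i=D+\lfloor iD/k\rfloor$ edges and each anchor in $H_2$ gets $2D$ edges, for a total of at most $3Dk$. Second, we divide $B_i$ into $1/\beta$ parts of size $\beta s$. Each base edge of $h_i$ additionally receives a \emph{core}, which is $B_i$ without one part, and the omitted part changes cyclically from edge to edge. Thus, each vertex of $B_i$ is omitted from at least $\beta D$ and at most $2\beta D$ of these cores.

Finally, we clean up. A vertex $v\in W$ is \emph{bad} if
\begin{enumerate}
\item[(i)] in some layer it is drawn more than twice as often as expected,
\item[(ii)] it is drawn twice for the same edge, or
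\item[(iii)] it is an entry of an edge $F$ and lies in another edge $F'$ with $|F\cap F'|\ge2$.
\end{enumerate}
We remove the bad vertices and replace each of their occurrences by a new vertex of degree one. The new vertices do not belong to $W$ and do not count as entries. Afterwards, each vertex is an entry of at most $6\gamma D$ base or side edges and of at most $D'/(2\beta)$ heavy edges. Moreover,
\begin{equation}\label{eq:lin}
\text{if an entry $v$ of $F$ lies in another edge $F'$, then $F\cap F'=\{v\}$.}
\end{equation}
In particular, all edges are distinct. Degrees and edge sizes are bounded independently of $k$.

\subsection{Properties.}

\begin{lemma}\label{lem:tight}
Each instance is tight for the bound listed in Table~\ref{tab:inst}, with $\tau=|H|$.
\end{lemma}
\begin{proof}
Suppose greedy has picked only anchors so far. The other anchors still have their full degree, which is at least $D/2$. Consider a non-anchor $v$. If $v$ is in a remaining heavy edge, its degree is at most $D'/(2\beta)+6\gamma D+1$, while the anchor of that edge has degree at least $D'/\beta$. If $v\in B_i$ in $\F_6$ and $h_i$ remains, then $\deg(v)\le\deg(h_i)-\beta D+6\gamma D<\deg(h_i)$. In all other cases, $\deg(v)\le6\gamma D+1<D/2$. So greedy returns $H$. It remains to show that the listed bound is at least $|H|$.

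In $\F_1$ there are $Dk$ edges and the maximum degree is $D$. In $\F_2$ the block edges form a packing. In $\F_3$ the anchor has the highest degree in every edge, so the edges of each anchor contribute $1$ to the efficiency bound. In $\F_4$, weight $1/D$ on the base edges is a fractional packing. In $\F_5$ the anchors have the highest degrees, and these sum to the number of edges. In $\F_6$, let $P$ consist of the block edges. Then $C=H_1$, which accounts for all but $2D\beta k$ base edges. As $d(v)\le2D$ for all $v$, we get $\kappa\ge\beta k$.
\end{proof}

Call a subset of $W$ \emph{admissible} if it arises from a union of at least $\gamma k$ blocks by removing at most $\delta|W|$ vertices. The next lemma refers to the draws before the cleanup.

\begin{lemma}\label{lem:random}
The draws can be chosen such that bad vertices have at most $\gamma k$ occurrences in total and every layer $(U,R,d)$ has the following properties.
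\begin{enumerate}
\item[(P1)] For every admissible $L\subseteq U$, all but at most $\gamma k$ edges have at least $R|L|/(2|U|)$ entries in $L$.
\item[(P2)] For every admissible $L\subseteq U$ and every set of $\gamma k$ edges, some vertex of $L$ occurs twice among their entries.
\item[(P3)] Let $Q$ be a set of $\gamma k$ anchors of the layer, let $A,A'\subseteq U$ have size $\gamma k$, and let $J\subseteq W\setminus(A\cup A')$ have size at most $2k$. At least $\sqrt d\,k$ edges anchored in $Q$ have an entry in $A$, an entry in $A'$, and no entry in $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the Chernoff bounds: a sum of independent indicators with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $3\mu/2$ with probability at most $e^{-\mu/12}$. Here $o(\cdot)$ and $\Omega(\cdot)$ refer to $s\to\infty$ with $\alpha$ fixed, uniformly in $k$.

There are at most $2^k(e/\delta)^{\delta sk}=e^{o(s)k}$ admissible sets, and at most $(3ed/\gamma)^{\gamma k}=e^{o(s)k}$ sets of $\gamma k$ edges. Fix one of each. An entry lies in $L$ with probability $\rho=|L|/|U|\ge\gamma/2$. The probability that each chosen edge has fewer than $\rho R/2$ entries in $L$ is at most $e^{-\gamma k\rho R/8}=e^{-\Omega(s)k}$. This gives (P1) by a union bound.

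For (P2), the chosen edges involve $m\ge\gamma^2sk$ draws. Except with probability $e^{-\rho m/16}$, at least $\rho m/4$ of the first $m/2$ draws lie in $L$. If these are distinct, the other draws avoid them with probability at most $e^{-\rho m^2/(8sk)}$. Both probabilities are $e^{-\Omega(s)k}$, and the union bound applies again.

For (P3), at least $\gamma dk/2$ edges are anchored in $Q$. Each has its first entry in $A$, its second in $A'$, and no entry in $J$ with probability at least $(\gamma/s)^2(1-4/s)^R=\Omega(s^{-2})$. As $\sqrt d\ge s^3$, the expected number of such edges is at least $2\sqrt d\,k$. The failure probability is thus at most $e^{-s^3k/4}$, while there are at most $16^{sk}$ choices for $Q,A,A',J$. Altogether, (P1)--(P3) hold with probability tending to $1$.

The edges contain $s^{O(1)}k$ occurrences of vertices, each of which belongs to a vertex of type~(i) with probability $e^{-\Omega(D)}$. For types~(ii) and~(iii), fix $s$ and let $k$ grow. An edge has a repeated entry with probability $O(1/k)$. There are $O(k)$ pairs of edges with the same anchor, and an entry of one lies in the other with probability $O(1/k)$. There are $O(k^2)$ pairs with different anchors, and they share two vertices with probability $O(1/k^2)$. So in expectation $O(1)$ vertices are of these types, and those not of type~(i) have $O(1)$ occurrences each. The expected number of bad occurrences is therefore at most $\gamma k/2$. By Markov's inequality, it is at most $\gamma k$ with probability at least $1/2$.
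\end{proof}

From now on we fix such draws. Then $n\le(s+2)k$.

\section{The Search Space}\label{sec:space}

Fix one of the six instances. Let $\A$ consist of its defeated bounds and all bounds they dominate by Section~\ref{sec:blocks}, and fix any $\A$-search. We follow a random walk from the root. We show that it never reaches a prunable claim and that it is unlikely to stop at any given node.

\subsection{The Walk.}

Let $q=\lfloor\delta s/8\rfloor$. Initially, all blocks are \emph{open}. At a branching on $v$, the walk takes the first applicable option.
\begin{enumerate}
\item If $\{v\}$ is an edge, pick $v$. We call picks of this kind \emph{forced}.
\item If $v$ is in an open block, continue the current \emph{round} of that block. A round starts by drawing $j\in\{1,\dots,q\}$ uniformly. It discards the first $j-1$ vertices presented to it and ends by picking the $j$-th. In $\F_6$ the block is then \emph{closed}. In the other instances it starts a new round.
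\item If the instance is $\F_5$ and $v\in H_1$, pick or discard $v$ by a fair coin.
\item Discard $v$.
\end{enumerate}
At a splitting, the walk follows the part with more vertices of $W$, with ties broken by a fixed rule. At a reduction it moves to the child, with one exception. If the set $C$ of a costly discard contains a vertex $v$ such that $\{v\}$ is not an edge, the walk moves to the prunable claim $(\G-v,\ell)$ and halts. Lemma~\ref{lem:bounds} will show that this never happens. Otherwise, we view the costly discard as a sequence of forced picks. No move creates an empty edge.

The walk stops after $(1-\alpha)k$ completed rounds. In $\F_5$, it instead stops after $(1-\alpha)k$ coins or $\gamma k$ completed rounds, whichever comes first.

\subsection{Reduction Effectiveness.}

Let $(\G,\ell)$ be the current claim. An edge of the input is \emph{present} if it has not been deleted, in which case its restriction to $V(\G)$ is an edge of $\G$. We track the following sets.
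\begin{itemize}
\item $I$ contains the vertices picked by rounds or coins.
\item $X$ contains the vertices of $W$ removed by vertex domination or left behind in a splitting.
\item $Y$ contains the bad vertices and all vertices of $W$ that were removed while their block was open.
\item $L$ is the union of the open blocks without $Y$. Note that $L\subseteq V(\G)$.
\end{itemize}
An edge of the input is \emph{weak} if it is a layer edge with fewer than two entries in $L$, or a block edge whose block has at least $\beta s$ vertices in $Y$. Weak edges stay weak. Closing a block deletes its block edge, so a present edge with at most one vertex of $W$ left is weak. Let $Z$ contain the anchors of all weak edges and all vertices that have formed a unit edge so far. Let $J=I\cup Z$.

\begin{lemma}\label{lem:present}
An edge of the input that avoids $J$ and meets $V(\G)$ is present.
\end{lemma}
\begin{proof}
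Every picked vertex is in $J$, and an edge left behind in a splitting does not meet $V(\G)$. It remains to consider an edge $F'$ deleted because it contained the restriction $f$ of another edge $F$. If $|f|=1$, then $f\subseteq Z$, so $F'$ meets $J$.

Otherwise, by~\eqref{eq:lin}, no vertex of $f$ is an entry of $F$ or $F'$. Thus $F$ and $F'$ have the same anchor, and it suffices to show that $F$ is weak. If $F$ is a layer edge, it has no entry left. If $F$ is a block edge, its block was open, and the at least $\beta s$ block vertices outside the core of $F'$ had all been removed.
\end{proof}

\begin{lemma}\label{lem:invariant}
Throughout the walk, $|Y|\le\delta|W|/2$ and $|X\setminus Z|<\gamma k$. Moreover:
\begin{enumerate}
\item[(a)] At most $3\gamma k$ edges are weak, $|Z|\le6\gamma k$, and $|J|\le2k$.
\item[(b)] Let $(U,R,d)$ be the base or heavy layer, and let $A\subseteq U\setminus J$ consist of $\gamma k$ vertices that are not bad. At least $\sqrt d\,k$ present edges of the layer have an entry in $A$.
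\item[(c)] We have $\ell\ge\tau-|I|-13\gamma k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first derive (a) and (b) from the bound on $|Y|$. At least $\alpha k$ blocks are open, and outside $\F_6$ all are. So $L\cap U$ is admissible for each layer. By (P1), each layer has at most $\gamma k$ weak edges, since the threshold in (P1) is at least $\gamma^2s/4\ge2$. At most $|Y|/(\beta s)\le\gamma k$ block edges are weak. No instance has more than three kinds of edges. An edge that becomes a unit edge is weak and does so with only one vertex. Together with $|I|\le k$, this proves (a).

For (b), choose a set $Q$ of $\gamma k$ anchors of the layer outside $J$, taking them from $H_2$ in $\F_5$ and $\F_6$. This is possible by (a), and their edges have no cores. Choose $A'\subseteq(U\cap V(\G))\setminus J$ of size $\gamma k$. The edges provided by (P3) for $J\cap W$ are present by Lemma~\ref{lem:present}.

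We now prove the bounds on $Y$ and $X$ by induction. They hold at the root. Consider a move from $\G$ to $\G'$, and let $X'$ and $Y'$ be the new sets, while $Z$ and $J$ refer to $\G$. Suppose that $X'\setminus Z$ contains a set $A$ of size $\gamma k$. Then the move is a vertex domination or a splitting, so Lemma~\ref{lem:present} holds for $\G'$ with the same $J$. Also, $\G'$ retains at least $|L|/2\ge3k$ vertices of $W$. The proof of (b) thus yields $s^3k$ base edges that have an entry in $A$ and are present in $\G'$, and hence in all earlier instances. A vertex left behind in a splitting lies in none of them. A dominated vertex is an entry of at most one of them, by~\eqref{eq:lin}. So there are at most $|A|=\gamma k$ such edges, a contradiction.

Hence $|X'\setminus Z|<\gamma k$, and this persists when $Z$ grows. A vertex of $Y'$ is bad, lies in $Z\cup X'$, was presented to one of at most $2k$ rounds, or is the single vertex discarded before halting. Therefore $|Y'|\le8\gamma k+2kq+1\le\delta|W|/2$.

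For (c), the threshold drops by at most one for each vertex of $I$ and for each of the at most $3\gamma k$ forced picks. In a splitting, it drops by at most the optimum of the part left behind, as all claims are true. That part is hit by its vertices in $W$ and one vertex from each of its weak edges. All splittings together thus cost at most $|X|+3\gamma k\le10\gamma k$.
\end{proof}

\subsection{Lower Bound Effectiveness.}

\begin{lemma}\label{lem:bounds}
The walk never reaches a prunable claim.
\end{lemma}
\begin{proof}
We have $|I|\le(1-\alpha)k+\gamma k$, so Lemma~\ref{lem:invariant}(c) gives $\ell>\alpha k/2$. It suffices to show that the defeated bounds are below $\ell$. By (P2), a packing in $\G$ has fewer than $\gamma k$ edges from each layer. This settles $\F_1$ and the packing bound in $\F_5$. In the following, degrees refer to $\G$ unless stated otherwise.

\paragraph{Instances $\F_2$, $\F_3$, and $\F_4$.}
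Obtain $L^*$ from $L$ by removing all vertices of degree below $s^3$ and all vertices of $W_2$ of degree below $s^7$. By Lemma~\ref{lem:invariant}(b), this removes at most $|J|+2\gamma k$ vertices. Hence $|W\setminus L^*|\le\delta|W|$.

By (P1), all but $\gamma k$ edges of each layer have at least $R/4$ vertices in $L\cap U$. A fractional packing of $\G$ therefore puts weight at most $\gamma k+4|U|/R$ on a layer. This is at most $17\beta k$ for the heavy layer, and at most $7k/\gamma$ for all layers together.

Consider the efficiency bound in $\F_2$ and $\F_4$. By (P1), all but $\gamma k$ base edges meet $L^*\cap W_2$, and each of these contributes at most $s^{-7}$. All but $\delta k$ block edges meet $L^*$, and each of these contributes at most $s^{-3}$. The bound is thus at most
\[
17\beta k+(\gamma k+Dk/s^7)+(\delta k+k/s^3)+1\le18\beta k<\ell.
\]

Next consider the sum-over-packing bound $|P|+\kappa$ in $\F_3$ and $\F_4$. We know that $|P|\le3\gamma k$, so assume $\kappa\ge1$ and take $y$ from Lemma~\ref{lem:frac}. Then $|P|+\kappa<7k/\gamma+1<|L^*\cap W_2|$. Each vertex lies in at most one edge of $P$, so $d_\kappa\ge s^7-1$. Bounding the weight on $P$, on the heavy layer, and on the other edges separately gives
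\[
|P|+\kappa<|y|+1\le3\gamma k+17\beta k+\frac{2Dk}{s^7-1}+1\le18\beta k<\ell.
\]

\paragraph{Instance $\F_5$.}
In the input, the anchors in $H_1$ have degree $\Delta=D+D/(1+\beta)$, and those in $H_2$ have degree at most $\Delta/2$. With $i=|I\cap H_1|$, the instance $\G$ has at most $\Delta(k-i+\beta k/2)$ edges, while $\ell\ge k-i+\beta k-14\gamma k$.

At least $\alpha k-6\gamma k-1\ge\alpha k/2$ anchors in $H_1$ lie outside $J$, had no coin tossed, and were not discarded before halting. As $|J\cap W|\le7\gamma k$, at most $7\gamma k\cdot6\gamma D+3\gamma k\le\gamma\Delta k$ edges meet $J\cap W$ or are weak. So one of these anchors, say $h$, has at least $(1-2\gamma/\alpha)\Delta$ edges that avoid $J$ and are not weak. They are present by Lemma~\ref{lem:present}, and by~\eqref{eq:lin} any two of them share only $h$. Thus $h$ was neither dominated nor left behind, and it is a vertex of $\G$. The max-degree bound is at most
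\[
\frac{k-i+\beta k/2}{1-2\gamma/\alpha}+1\le k-i+\beta k/2+8\gamma k/\alpha+1<\ell.
\]

\paragraph{Instance $\F_6$.}
Let $p=k-|I|\ge\alpha k$ be the number of open blocks. Then $\ell\ge p+\beta k-13\gamma k$, whereas the packing bound is at most $p+\gamma k$.

For the efficiency bound, call a base edge \emph{lost} if it is weak or has an entry in $J$. At most $3\gamma k+2k\cdot6\gamma D\le13\gamma Dk$ edges are lost. Call an open block $B_i$ \emph{intact} if $B_i\cup\{h_i\}$ avoids $J$ and at most $\beta D$ edges of $h_i$ are lost. All but $6\gamma k+13\gamma k/\beta\le14\beta^2k$ open blocks are intact.

If $B_i$ is intact, no edge of $h_i$ is weak, so $B_i$ meets $L$ and the replacement vertices in these edges are not in $Z$. The base edges of $h_i$ that are not lost thus avoid $J$ and are present. Through their cores, each vertex of $B_i\cap L$ has degree at least $c_i-3\beta D\ge D/2$. In particular, the block edges contribute at most $14\beta^2k+2k/D$ to the efficiency bound.

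Let $T$ consist of the $\beta k$ open blocks of highest index, and let $c^*$ be the least $c_i$ among them. At least $\gamma k$ blocks of $T$ are intact, and their vertices in $L$ form an admissible set. By (P1), all but $\gamma k$ base edges of $\G$ contain a vertex of degree at least $c^*-3\beta D$.

It remains to count the base edges of $\G$. The anchors in $H_2$ have at most $2\beta Dk$ edges. The anchor of a closed block has at most $2\beta D$ edges left, namely those whose core omits the picked vertex. Blocks in $T$ have $c_i\le c^*+D$. There are at least $\alpha k/2$ open blocks below $T$, and the $j$-th highest has $c_i\le c^*+1-jD/k$. So the number of base edges is at most
\[
pc^*+5\beta Dk+k-\alpha^2Dk/8\le p(c^*-3\beta D),
\]
where we used $9\beta\le\alpha^2/8$. The base edges thus contribute at most $p+\gamma k$. In total, the efficiency bound is at most $p+\gamma k+14\beta^2k+2k/D+1<\ell$.
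\end{proof}

\subsection{Counting Nodes.}

By Lemma~\ref{lem:bounds}, every walk continues until its stopping rule applies. Due to caching, different walks may stop at the same node.

\begin{lemma}\label{lem:cache}
At most $2^{\alpha k}$ walks stop at any one node.
\end{lemma}
\begin{proof}
A walk is determined by its final set $I$, since this set reveals the outcome of every random branching. Fix a node with instance $\G$ at which some walk stops. Call a base edge \emph{visible} if it is present and has two entries in $V(\G)$. By~\eqref{eq:lin}, no other edge has the same restriction, so $\G$ alone determines the visible edges. Let $N$ contain the vertices of $W$ that are neither bad nor an entry of a visible edge. In $\F_5$, add the anchors in $H_1$ that have no visible edge.

Consider any walk stopping at this node. Clearly $I\subseteq N$. Present base edges that are not weak are visible, so Lemma~\ref{lem:invariant}(a) and~(b) give $|(N\cap W)\setminus J|<\gamma k$. In $\F_5$ we also have $|(N\cap H_1)\setminus J|<\gamma k$. Otherwise, we could take $Q$ inside this set, and (P3) with Lemma~\ref{lem:present} would give a visible edge anchored in $Q$. Hence $|N\setminus I|\le8\gamma k$ and $|N|\le3k$. The number of possible sets $I$ is at most
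\[
\sum_{j\le8\gamma k}\binom{3k}{j}\le\Bigl(\frac{3e}{8\gamma}\Bigr)^{8\gamma k}\le2^{\alpha k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
In $\F_5$, each walk has probability at most $\max(2^{-(1-\alpha)k},q^{-\gamma k})=2^{-(1-\alpha)k}$. By Lemma~\ref{lem:cache}, the search has at least $2^{(1-2\alpha)k}\ge2^{(1-\varepsilon)\tau}$ nodes.

In the other instances, each walk has probability at most $q^{-(1-\alpha)k}$, so the search has at least $q^{(1-\alpha)k}2^{-\alpha k}$ nodes. On the other hand, $\binom n\tau\le(en/\tau)^\tau\le(e(s+2))^{(1+\beta)k}$. Since $q=s^{1-o(1)}$ and $(1-\alpha)/(1+\beta)>1-\varepsilon$, the search has at least $\binom n\tau^{1-\varepsilon}$ nodes for sufficiently large $s$.

It remains to choose an instance when no bound in $\A$ dominates $b$. An instance that is tight for one bound is tight for all bounds dominating it. For the max-degree, packing, efficiency, and LP bound, take $\F_1$, $\F_2$, $\F_3$, and $\F_4$, respectively. For the sum-over-packing bound, take $\F_6$. For the sum-degree bound, take $\F_5$ if $\A$ contains the max-degree bound and $\F_1$ otherwise. In each case, every bound in $\A$ is dominated by a defeated bound of the instance. Letting $k$ grow yields infinitely many instances.
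\end{proof}

\section{Conclusion}

We determined the worst-case cost of replacing one lower bound for hitting set by others. Branching lets the max-degree bound imitate the sum-degree bound with $2^\tau$ nodes. Every other failure of domination can force a search that is essentially exhaustive. In the experiments of~\cite{BFSW}, the sum-over-packing bound alone was nearly as effective as all bounds together. The instance $\F_3$ shows that this does not extend to the worst case.

Our constants are large, and we make no claim about instances from applications. It would be interesting to know the exact search space for small edge sizes, and whether the characterization survives clause learning or reductions that merge vertices, which our model does not cover.

\end{document}
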